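# An Elementary Proof of the Early Stopping Rates for Iterative Regularization with General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Lei (2022) proved that the projected last iterate of the kernel subgradient method, suitably stopped, attains the best known learning rates of Tikhonov regularization for smooth and for general convex losses. We give a short, self-contained proof of both results. The sample error is controlled on the whole reproducing kernel Hilbert space by one explicit Gaussian integral, without Talagrand's inequality, chaining or peeling. A linear recursion then bounds the iterates, and a telescoping sum bounds the error of the last one. The argument removes an iterated logarithm from the bounds and extends the faster of the two rates for general losses to every admissible step size exponent.

**Keywords:** iterative regularization, early stopping, reproducing kernel Hilbert spaces, last iterate, Gaussian comparison

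## 1. Introduction

A gradient method applied to an unpenalized empirical risk can be regularized by limiting its number of steps. In a reproducing kernel Hilbert space (RKHS), this effect is well understood for least squares (Yao et al., 2007; Raskutti et al., 2014) and has been analyzed for other smooth losses (Wei et al., 2019). Lin et al. (2016) obtained rates for general convex losses. Hu and Lei (2022) improved them to those of Tikhonov regularization by projecting the last iterate onto the range of the outputs.

The proof of Hu and Lei has several layers. It imports five lemmas on the iteration from Lin et al. (2016). It also imports a uniform deviation inequality of Wu et al. (2007), which rests on Talagrand's inequality, local Rademacher averages and the entropy integral. That inequality is peeled over dyadic shells of a large ball, and a nonlinear inequality is then solved for the largest norm of an iterate.

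Recent work shortens the optimization part when the loss is smooth. Paik et al. (2025) compare gradient descent with Tikhonov regularization through a deterministic inequality. Schölpple et al. (2026) derive fast rates from a bound on each iterate in terms of any function with the same empirical risk. Both analyses of gradient descent require smoothness. Moreover, a deterministic comparison yields fast rates only together with a localized oracle inequality, such as those in Chapter 7 of Steinwart and Christmann (2008), whose proofs use the empirical process tools just listed.

In this paper we prove the optimization part and the statistical part directly, for smooth and nonsmooth losses. The only concentration result we quote is Bernstein's inequality for a single bounded variable. The main simplification is to replace the random signs produced by symmetrization with Gaussian vectors, one at a time. Each replacement needs only the Gaussian measure of a half-plane, and what remains is an integral equal to a determinant. The resulting deviation bound holds on the whole RKHS and is linear in the squared norm, so one linear recursion controls the iterates for both kinds of loss.

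Section 2 states the results. Section 3 proves the two main theorems, using two lemmas proved in Appendix A. Section 4 derives two corollaries, and Section 5 discusses the origins of the ideas.

## 2. Learning Algorithms and Main Results

We work in the setting of Hu and Lei (2022). Let $\mathcal X$ be a separable metric space, $\mathcal Y\subset[-B,B]$, and $\rho$ a Borel probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$. The sample $\mathbf D=\{z_i=(x_i,y_i)\}_{i=1}^m$ is i.i.d. from $\rho$. We write $P\xi=\int\xi\,d\rho$ and $P_{\mathbf D}\xi=\frac1m\sum_i\xi(z_i)$. For a loss $\phi\ge0$ that is convex in its second variable, put
$$\mathcal E(f)=P\,\phi(y,f(x)),\qquad \mathcal E_{\mathbf D}(f)=P_{\mathbf D}\,\phi(y,f(x)).$$
Let $f_\rho^\phi:\mathcal X\to[-B,B]$ minimize $\mathcal E$ over all measurable functions.

Let $K$ be a Mercer kernel with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$, let $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be its RKHS. Thus $\|f\|_\infty\le\kappa\|f\|_K$. The space $\mathcal H_K$ is separable, so the suprema below are measurable.

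**Definition 1** *Let $\phi'_-$ be the left derivative of $\phi$ in its second variable, and let $\eta_t=\eta t^{-\theta}$ with $\eta>0$ and $0\le\theta<1$. The iterates are $f_1=0$ and*
$$f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\frac1m\sum_{i=1}^m\phi'_-(y_i,f_t(x_i))K_{x_i}.$$

**Assumption 1** *We have $c_\phi=\sup_{y\in\mathcal Y}\phi(y,0)<\infty$. For some $q\ge0$ and $c_q>0$, $|\phi'_-(y,v)|\le c_q(1+|v|)^q$ for all $y\in\mathcal Y$ and $v\in\mathbb R$.*

**Assumption 2** *For some $\tau\in[0,1]$ and $c_\tau>0$, every measurable $f:\mathcal X\to[-B,B]$ satisfies*
$$P\big(\phi(y,f(x))-\phi(y,f_\rho^\phi(x))\big)^2\le c_\tau\big(\mathcal E(f)-\mathcal E(f_\rho^\phi)\big)^\tau .$$

**Assumption 3** *For some $\beta\in(0,1]$ and $c_\beta>0$, and every $\lambda>0$, the minimizer $f_\lambda$ of $\mathcal E(f)+\lambda\|f\|_K^2$ over $\mathcal H_K$ satisfies*
$$\mathcal E(f_\lambda)-\mathcal E(f_\rho^\phi)+\lambda\|f_\lambda\|_K^2\le c_\beta\lambda^\beta .$$

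**Assumption 4** *Let $\mathcal N_{\mathbf D}(\epsilon)$ be the least number of balls of radius $\epsilon$, for the distance $(P_{\mathbf D}(f-g)^2)^{1/2}$, that cover the unit ball of $\mathcal H_K$. For some $\zeta\in(0,2)$ and $c_\zeta>0$,*
$$\mathbb E\log\mathcal N_{\mathbf D}(\epsilon)\le c_\zeta\epsilon^{-\zeta},\qquad\epsilon>0 .$$

The projection of $f$ is $\hat f=\max\{-B,\min\{f,B\}\}$. As in Hu and Lei (2022), the loss is assumed throughout to be *$B$-admissible*:
$$\phi(y,\hat f(x))\le\phi(y,f(x))\quad\text{for all } f \text{ and all }(x,y)\in\mathcal Z.\tag{2.1}$$

### 2.1 Main results for generalization error

Define
$$\gamma=\min\left\{\frac{2}{\zeta(1-\beta)+\beta(4-2\tau+\zeta\tau)},\ \frac{2}{2\beta+(1-\beta)(q+1)}\right\},\qquad\alpha=\frac{\gamma}{1-\theta}.\tag{2.2}$$
The stopping time may be $T=\lfloor m^\alpha\rfloor$, or any other integer with
$$m^\alpha/3\le T\le3m^\alpha.\tag{2.3}$$
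Throughout, $0<\delta<1$. Constants hidden in $\lesssim$ depend only on $B,\kappa,\eta,\theta$ and the parameters in the assumptions.

**Theorem 1 (Smooth losses)** *Let Assumptions 1–4 hold. Suppose that $\phi(y,\cdot)$ has an $L$-Lipschitz derivative for every $y\in\mathcal Y$, that $0\le\theta<1$, and that $\eta\le1/(L\kappa^2)$. If $T$ satisfies (2.3), then with confidence at least $1-\delta$,*
$$\mathcal E(\hat f_T)-\mathcal E(f_\rho^\phi)\lesssim m^{-\beta\gamma}\log\frac e\delta.\tag{2.4}$$

**Theorem 2 (General losses)** *Let Assumptions 1–4 hold. Suppose that $\max\{\frac12,\frac q{q+1}\}<\theta<1$ and*
$$2c_\phi\eta+G^2\eta^2\le1-\theta,\qquad\text{where }G=c_q(1+\kappa)^{q+1}.\tag{2.5}$$
*If $T$ satisfies (2.3), then (2.4) holds with confidence at least $1-\delta$.*

**Remark 1** These statements contain Theorems 1 and 2 of Hu and Lei (2022). Their condition on $\eta$ for smooth losses includes ours. Their condition (2.16) for general losses gives $2c_\phi\eta\le(1-\theta)/2$ and $G^2\eta^2\le(1-\theta)/20$, hence (2.5).

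Their bound is $m^{-\beta\gamma}\log\frac{\log m}{\delta}$, which dominates (2.4) up to a constant for $m\ge3$. For general losses with $\theta<\frac{q+1}{q+2}$, their bound has the further growing factor $m^{\alpha(q+1-\theta(q+2))}\log m$. Theorem 2 removes it.

### 2.2 Comparison with Tikhonov regularization

The deviation inequality behind the two theorems also applies to the penalized estimator. It gives Theorem 3 of Hu and Lei (2022) with no loss in the exponent.

**Corollary 1** *Let Assumptions 1–4 hold, let $\lambda=m^{-\gamma}$, and let $f_{\mathbf D,\lambda}$ minimize $\mathcal E_{\mathbf D}(f)+\lambda\|f\|_K^2$ over $\mathcal H_K$. With confidence at least $1-\delta$, (2.4) holds with $f_{\mathbf D,\lambda}$ in place of $f_T$.*

### 2.3 Data-dependent stopping time

The exponent $\alpha$ need not be known if an independent validation sample $\mathbf D'$ of size $m$ is available.

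**Corollary 2** *Assume the conditions of Theorem 1 or of Theorem 2. Let $\mathbf T$ be a fixed finite set of positive integers, one of which satisfies (2.3). Let $T^*$ minimize $\mathcal E_{\mathbf D'}(\hat f_t)$ over $t\in\mathbf T$. With confidence at least $1-\delta$,*
$$\mathcal E(\hat f_{T^*})-\mathcal E(f_\rho^\phi)\lesssim m^{-\beta\gamma}\log\frac{e|\mathbf T|}\delta .$$

Theorem 4 of Hu and Lei (2022) treats the least squares loss with a particular set $\mathbf T$.

## 3. Error Decomposition and Technical Estimates

From now on,
$$\lambda=m^{-\gamma},\qquad F(f)=\mathcal E_{\mathbf D}(f)-\mathcal E_{\mathbf D}(f_\rho^\phi),\qquad\Delta_t=\eta_t^2\|g_t\|_K^2 .$$
The two entries of the minimum in (2.2) give, respectively,
$$m\lambda^{\beta(2-\tau)}\ge\big(\lambda^{\beta(1-\tau)-1}\big)^{\zeta/2}\ge1,\qquad m\lambda^\beta\ge\lambda^{(\beta-1)(q+1)/2}\ge1.\tag{3.1}$$
Condition (2.3) gives $\frac13\le\lambda T^{1-\theta}\le3$. Since $g_t$ is a subgradient of the convex function $F$ at $f_t$, expanding the square shows that
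$$\|f_{t+1}-u\|_K^2\le\|f_t-u\|_K^2+2\eta_t\big(F(u)-F(f_t)\big)+\Delta_t,\qquad u\in\mathcal H_K.\tag{3.2}$$

We will split the excess error into the computational error $F(f_T)-F(f_\lambda)$, the penalty $\lambda\|f_T\|_K^2$, and a remainder of the desired order; see (3.10).

### 3.1 Estimates for the computational error

Both lemmas in this subsection are deterministic. The first bounds the step lengths. Put $N_t=\max\{1,\|f_t\|_K^2\}$.

**Lemma 1** *(a) Under the conditions of Theorem 1, $F(f_t)$ is non-increasing and $\sum_t\Delta_t\le2\eta c_\phi$.*

*(b) Under the conditions of Theorem 2, $\Delta_t\le t^{-q^*}N_t$, where $q^*=2\theta-(1-\theta)\max\{q-1,0\}>1$.*

**Proof** (a) The gradient of $\mathcal E_{\mathbf D}$ is $L\kappa^2$-Lipschitz and $\eta_tL\kappa^2\le1$. Hence $\mathcal E_{\mathbf D}(f_{t+1})\le\mathcal E_{\mathbf D}(f_t)-\frac{\eta_t}2\|g_t\|_K^2$. Sum over $t$ and use $\mathcal E_{\mathbf D}\ge0$, $\mathcal E_{\mathbf D}(0)\le c_\phi$ and $\eta_t\le\eta$.

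(b) Assumption 1 gives $\Delta_t\le G^2\eta^2t^{-2\theta}N_t^q$. We show by induction that $N_t\le t^{1-\theta}$, which is clear for $t=1$. If this holds up to time $t$, then $\Delta_j\le G^2\eta^2j^{-\theta}$ for $j\le t$, because $q(1-\theta)<\theta$. Summing (3.2) with $u=0$ and using (2.5) gives
$$\|f_{t+1}\|_K^2\le(2c_\phi\eta+G^2\eta^2)\sum_{j\le t}j^{-\theta}\le t^{1-\theta},$$
which completes the induction. It follows that $N_t^q\le t^{(1-\theta)\max\{q-1,0\}}N_t$, and the claim follows from $G\eta\le1$. The inequality $q^*>1$ restates $\theta>\max\{\frac12,\frac q{q+1}\}$. ■

The second lemma handles the last iterate when $F(f_t)$ is not monotone. Its proof uses the moving comparator of Zamani and Glineur (2023).

**Lemma 2** *For every $u\in\mathcal H_K$,*
$$2\eta_T\big(F(f_T)-F(u)\big)\le\frac{\|u\|_K^2}{T}+\sum_{t<T}\frac{\Delta_t}{T-t}+\Delta_T .$$

**Proof** Put $S_t=\eta_t+\dots+\eta_T$ and $V_t(w)=2F(w)+\|f_t-w\|_K^2/S_t$. Given $t<T$ and $w\in\mathcal H_K$, let $v=(S_{t+1}w+\eta_tf_t)/S_t$. By convexity,
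$$S_tF(v)-\eta_tF(f_t)\le S_{t+1}F(w),\qquad\|f_t-v\|_K^2\le\frac{S_{t+1}}{S_t}\|f_t-w\|_K^2 .$$
Applying (3.2) at $v$ therefore gives
$$S_{t+1}V_{t+1}(v)\le2S_tF(v)-2\eta_tF(f_t)+\|f_t-v\|_K^2+\Delta_t\le S_{t+1}V_t(w)+\Delta_t .$$
Iterating from $w=u$, we get $\inf V_T\le V_1(u)+\sum_{t<T}\Delta_t/S_{t+1}$. Also $\inf V_T\ge2F(f_T)-\Delta_T/\eta_T$, because the left side of (3.2) at $t=T$ is non-negative. Combine these two bounds with $f_1=0$ and $S_{t+1}\ge(T-t)\eta_T$ for $0\le t<T$. ■

### 3.2 Bounding the sample error

For a finite list $A$ of points of $\mathcal X$ with Gram matrix $\mathbf K_A$, and for $\nu>0$, define
$$\Lambda_\nu(A)=\log\det(I+\nu\mathbf K_A).$$
This does not depend on the order of the list. Applied to a sample, $\Lambda_\nu$ refers to its inputs. The next two lemmas are proved in Appendix A.

**Lemma 3** *Let $A=(x_1,x_1',\dots,x_m,x_m')$ and $a,b>0$. Suppose that $u_1,\dots,u_m:\mathcal H_K\to\mathbb R$ satisfy*
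$$|u_i(f)-u_i(g)|\le b\big(|f(x_i)-g(x_i)|+|f(x_i')-g(x_i')|\big).$$
*Then, for independent uniform signs $\varepsilon_i$ and $\nu=4b^2/a$,*
$$\mathbb E_\varepsilon\exp\sup_{f\in\mathcal H_K}\Big\{\sum_{i=1}^m\big(\varepsilon_iu_i(f)-u_i(f)^2\big)-\frac a2\|f\|_K^2\Big\}\le e^{\Lambda_\nu(A)/2}.$$

**Lemma 4** *For all lists $A$ and $A'$,*
$$\Lambda_\nu(A)\le\Lambda_\nu(A,A')\le\Lambda_\nu(A)+\Lambda_\nu(A').\tag{3.3}$$
*Under Assumption 4, $\mathbb E\Lambda_\nu(\mathbf D)\lesssim(m\nu)^{\zeta/2}$, and $\Lambda_\nu(\mathbf D)\lesssim(m\nu)^{\zeta/2}\log\frac e\delta$ with confidence at least $1-\delta$. The constants do not depend on $\nu$.*

We also use Bernstein's inequality: for one bounded function $\xi$, with confidence at least $1-\delta$,
$$|P_{\mathbf D}\xi-P\xi|\le\sqrt{\frac{2P\xi^2\,\log(2/\delta)}m}+\frac{2\|\xi\|_\infty\log(2/\delta)}m.\tag{3.4}$$

**Proposition 1** *Under Assumptions 1–4 there is a constant $C_1\ge1$, independent of $m$ and $\delta$, such that for $r=C_1\lambda^\beta\log\frac e\delta$ the following hold with confidence at least $1-\delta$:*
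$$0\le\mathcal E(\hat f)-\mathcal E(f_\rho^\phi)\le2F(f)+\lambda\|f\|_K^2+r\quad\text{for all }f\in\mathcal H_K,\tag{3.5}$$
$$F(f_\lambda)\le r,\qquad\lambda\|f_\lambda\|_K^2\le r.\tag{3.6}$$

**Proof** Let $h_f(z)=\phi(y,\hat f(x))-\phi(y,f_\rho^\phi(x))$ and $\ell=c_q(1+B)^q$. Then $Ph_f=\mathcal E(\hat f)-\mathcal E(f_\rho^\phi)\ge0$. By Assumption 1 and (2.1),
$$|h_f|\le2B\ell,\qquad|h_f(z)-h_g(z)|\le\ell|f(x)-g(x)|,\qquad P_{\mathbf D}h_f\le F(f).$$
Set $s=\lambda^{\beta(1-\tau)}/(20B\ell+16c_\tau)$. Then $|sh_f|\le\frac1{10}$, and Assumption 2 gives
$$16s\,Ph_f^2\le\lambda^{\beta(1-\tau)}(Ph_f)^\tau\le Ph_f+\lambda^\beta.\tag{3.7}$$

*Proof of (3.5).* Let $\mathbf D'=\{z_i'\}_{i=1}^m$ be an independent copy of $\mathbf D$, and define
$$u_i(f)=\psi(sh_f(z_i))-\psi(sh_f(z_i')),\qquad\psi(v)=4v^2-v .$$
The quadratic term in $\psi$ serves to move all second moments onto $\mathbf D'$. Indeed, on $[-\frac1{10},\frac1{10}]$ we have $2\psi(v)^2\le4v^2$. Thus $u_i(f)^2\le4s^2(h_f(z_i)^2+h_f(z_i')^2)$, and so
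$$u_i(f)-u_i(f)^2\ge s\big(h_f(z_i')-8s\,h_f(z_i')^2-h_f(z_i)\big).\tag{3.8}$$
On the same interval $|\psi'|\le2$, so Lemma 3 applies with $b=2s\ell$. Take $a=sm\lambda$, so that $m\nu=16\ell^2s/\lambda$, and put
$$W=\sup_{f\in\mathcal H_K}\Big\{\sum_i\big(u_i(f)-u_i(f)^2\big)-\frac{sm\lambda}2\|f\|_K^2\Big\}-\frac12\Lambda_\nu(\mathbf D,\mathbf D').$$

Exchanging $z_i$ with $z_i'$ changes the sign of $u_i$. It preserves both $\Lambda_\nu(\mathbf D,\mathbf D')$ and the joint law of the samples. Averaging over all such exchanges and applying Lemma 3 gives $\mathbb Ee^W\le1$. By the inequalities of Jensen and Markov, $\mathbb E[W\mid\mathbf D]\le\log(3/\delta)$ with confidence at least $1-\delta/3$.

On the other hand, (3.8) and (3.3) show that for every $\mathbf D$ and every $f$,
$$2\,\mathbb E[W\mid\mathbf D]\ge sm\big(2Ph_f-16s\,Ph_f^2-2P_{\mathbf D}h_f-\lambda\|f\|_K^2\big)-\Lambda_\nu(\mathbf D)-\mathbb E\Lambda_\nu(\mathbf D).$$
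On the event just found, (3.7) therefore yields, for all $f$,
$$Ph_f\le2F(f)+\lambda\|f\|_K^2+\lambda^\beta+\frac{\Lambda_\nu(\mathbf D)+\mathbb E\Lambda_\nu(\mathbf D)+2\log(3/\delta)}{sm}.\tag{3.9}$$
The first part of (3.1) says that $1+(m\nu)^{\zeta/2}\lesssim sm\lambda^\beta$. By Lemma 4, the fraction in (3.9) is then $\lesssim\lambda^\beta\log\frac e\delta$ with confidence at least $1-\delta/3$.

*Proof of (3.6).* Assumption 3 gives $\lambda\|f_\lambda\|_K^2\le c_\beta\lambda^\beta$. Write $F(f_\lambda)=P_{\mathbf D}\xi$, where
$$\xi=h_{f_\lambda}+\xi_1,\qquad\xi_1(z)=\phi(y,f_\lambda(x))-\phi(y,\hat f_\lambda(x)).$$
By (2.1), Assumption 1 and (3.1),
$$0\le\xi_1\le c_q(1+\kappa\|f_\lambda\|_K)^{q+1}\lesssim m\lambda^\beta .$$
The means $Ph_{f_\lambda}$ and $P\xi_1$ are non-negative, and their sum $P\xi$ is at most $c_\beta\lambda^\beta$. By Assumption 2 and (3.1),
$$\|\xi\|_\infty\lesssim m\lambda^\beta,\qquad P\xi^2\le2c_\tau(Ph_{f_\lambda})^\tau+2\|\xi_1\|_\infty P\xi_1\lesssim\lambda^{\beta\tau}+m\lambda^{2\beta}\lesssim m\lambda^{2\beta}.$$
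Now (3.4) gives $F(f_\lambda)\lesssim\lambda^\beta\log\frac e\delta$ with confidence at least $1-\delta/3$. Intersect the three events and take $C_1$ large enough. ■

For the rest of this section we fix a sample satisfying (3.5) and (3.6). Note that $r/\lambda\ge1$. These two inequalities give the error decomposition
$$\mathcal E(\hat f_T)-\mathcal E(f_\rho^\phi)\le2\big(F(f_T)-F(f_\lambda)\big)+\lambda\|f_T\|_K^2+3r.\tag{3.10}$$

### 3.3 Bounding the iterates

Because the excess error is non-negative, (3.5) is also a lower bound on $F$. This is enough to control the iterates.

**Proposition 2** *Under the conditions of either theorem, (3.5) and (3.6) imply $N_t\lesssim r/\lambda$ for all $t\le T$.*

**Proof** Let $d_t=r/\lambda+\|f_t-f_\lambda\|_K^2$. By (3.6), $d_1\le2r/\lambda$ and $N_t\le2d_t$. By (3.5) and (3.6),
$$2\big(F(f_\lambda)-F(f_t)\big)\le3r+\lambda\|f_t\|_K^2\le5\lambda d_t .$$
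Lemma 1 gives $\Delta_t\le b_tN_t$ with $\sum_tb_t\lesssim1$: take $b_t=\Delta_t$ in case (a) and $b_t=t^{-q^*}$ in case (b). Hence (3.2) with $u=f_\lambda$ gives
$$d_{t+1}\le(1+5\lambda\eta_t+2b_t)\,d_t .$$
Since $\lambda\sum_{t\le T}\eta_t\le3\eta/(1-\theta)$, we conclude that
$$d_t\le d_1\exp\Big(\frac{15\eta}{1-\theta}+2\sum_jb_j\Big)\lesssim\frac r\lambda,\qquad t\le T.\qquad■$$

By (3.10) and Proposition 2, each theorem follows once $F(f_T)-F(f_\lambda)\lesssim r$. As $T\eta_T\ge\eta/(3\lambda)$, it is enough to prove
$$T\eta_T\big(F(f_T)-F(f_\lambda)\big)\lesssim r/\lambda.\tag{3.11}$$

### 3.4 Proof of Theorem 2

Lemma 1(b) and Proposition 2 give $\Delta_t\lesssim t^{-q^*}r/\lambda$ for $t\le T$. Lemma 2 with $u=f_\lambda$ then yields
$$T\eta_T\big(F(f_T)-F(f_\lambda)\big)\lesssim\frac r\lambda\Big(1+\sum_{t<T}\frac{T\,t^{-q^*}}{T-t}+T^{1-q^*}\Big).$$
The bracket is bounded, because $q^*>1$ and
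$$\frac{T\,t^{-q^*}}{T-t}=t^{-q^*}+\frac{t^{1-q^*}}{T-t}\le t^{-q^*}+\min\{t,T-t\}^{-q^*}.$$
This proves (3.11). ■

### 3.5 Proof of Theorem 1

Sum (3.2) with $u=f_\lambda$ over $t\le T$. By Lemma 1(a),
$$2\Big(\sum_{t\le T}\eta_t\Big)\big(F(f_T)-F(f_\lambda)\big)\le\|f_\lambda\|_K^2+2\eta c_\phi\lesssim r/\lambda .$$
Since $\sum_{t\le T}\eta_t\ge T\eta_T$, this proves (3.11). ■

## 4. Generalization Error for Tikhonov Regularization and Cross-validation

**Proof of Corollary 1.** Put $f=f_{\mathbf D,\lambda}$. By (3.5), minimality and (3.6),
$$\mathcal E(\hat f)-\mathcal E(f_\rho^\phi)\le2\big(F(f)+\lambda\|f\|_K^2\big)+r\le2\big(F(f_\lambda)+\lambda\|f_\lambda\|_K^2\big)+r\le5r.\qquad■$$

**Proof of Corollary 2.** By (3.7) and (3.1), $Ph_f^2\lesssim m\lambda^\beta(Ph_f+\lambda^\beta)$ and $\|h_f\|_\infty\lesssim m\lambda^\beta$. Condition on $\mathbf D$, and apply (3.4) to $\mathbf D'$ with a union bound over $\mathbf T$. The arithmetic–geometric mean inequality shows that, with confidence at least $1-\delta/2$,
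$$|P_{\mathbf D'}h_{f_t}-Ph_{f_t}|\le\tfrac12Ph_{f_t}+r'\quad\text{for all }t\in\mathbf T,\qquad\text{where } r'\lesssim\lambda^\beta\log\frac{e|\mathbf T|}\delta .$$
Take $T\in\mathbf T$ satisfying (2.3). Then
$$Ph_{f_{T^*}}\le2P_{\mathbf D'}h_{f_{T^*}}+2r'\le2P_{\mathbf D'}h_{f_T}+2r'\le3Ph_{f_T}+4r'.$$
Bound $Ph_{f_T}$ by Theorem 1 or 2 with $\delta/2$ in place of $\delta$. ■

## 5. Conclusion and Discussion

The rates of Hu and Lei (2022) follow from two uses of inequality (3.5). As a lower bound on the empirical error, it keeps the iterates small. As an upper bound on the excess error, it turns an optimization estimate into a learning rate.

Inequalities of the form (3.5) are known (Wu et al., 2007; Steinwart and Christmann, 2008). What we add is the proof through Lemmas 3 and 4, and its use in the linear recursion of Proposition 2. Lemma 3 compares weighted Shtarkov sums (Shtarkov, 1987). Its closest relative known to us, and its inspiration, is the theorem of Mourtada (2023) that Gaussian Shtarkov integrals do not increase under contractions. Grünwald and Mehta (2017) had earlier connected Shtarkov complexities with excess risk under variance conditions. The reduction to two functions, one coordinate at a time, follows the proof of the contraction principle (Ledoux and Talagrand, 1991). Symmetrization with a negative quadratic term appears in Liang et al. (2015), and the stopping argument in Lemma 4 is of the type used by Hoffmann-Jørgensen (1974).

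The other ingredients are adapted from earlier work. Lemma 1 follows Lin et al. (2016) and Hu and Lei (2022), and the splitting of $\xi$ in Proposition 1 is the one Hu and Lei use. The quantity $\inf V_t$ in Lemma 2 is twice a Moreau envelope whose parameter is the sum of the remaining step sizes. A potential of this kind appears in Condat and Richtárik (2026), who credit the observation to Grimmer and Shen.

Like the original proof, ours needs the admissibility condition (2.1), so it does not cover the logistic loss for classification.

## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 3.** Let $\Phi$ be the distribution function of a standard normal variable $Z$. Let $p$ be the standard Gaussian density on $\mathbb R^2$, and let $|\cdot|$ denote the Euclidean norm. Put
$$v_i(f)=\sqrt{\pi/2}\;u_i(f),\qquad\mu_i(f)=2b\,\big(f(x_i),f(x_i')\big)\in\mathbb R^2 .$$
The hypothesis and $\sqrt\pi\le2$ give $|v_i(f)-v_i(g)|\le|\mu_i(f)-\mu_i(g)|$. By Jensen's inequality, for every real $v$,
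$$2\Phi(v)=\mathbb E\,e^{v|Z|-v^2/2}\ge e^{\sqrt{2/\pi}\,v-v^2/2}.$$
Hence $e^{\pm u_i-u_i^2}\le2\Phi(\pm v_i)$, and the expectation in the lemma is at most
$$\sum_{\varepsilon\in\{\pm1\}^m}\sup_f\ e^{-a\|f\|_K^2/2}\prod_{i=1}^m\Phi\big(\varepsilon_iv_i(f)\big).\tag{A.1}$$

We claim that for each $i$ and any weights $c(f)\ge0$,
$$\sup_fc(f)\Phi(v_i(f))+\sup_gc(g)\Phi(-v_i(g))\le\int_{\mathbb R^2}\sup_fc(f)\,p(w-\mu_i(f))\,dw.\tag{A.2}$$
Fix $f$ and $g$, and write $\mu_i(f)-\mu_i(g)=d\,\mathbf e$ with $d\ge0$ and $|\mathbf e|=1$. Consider the half-plane
$$H=\{w:\langle\mathbf e,w-\mu_i(f)\rangle\ge-v_i(f)\}.$$
Since $d\ge v_i(f)-v_i(g)$,
$$\int_Hp(w-\mu_i(f))\,dw=\Phi(v_i(f)),\qquad\int_{H^c}p(w-\mu_i(g))\,dw=\Phi(d-v_i(f))\ge\Phi(-v_i(g)).$$
Multiplying these by $c(f)$ and $c(g)$ and adding proves (A.2).

Apply (A.2) to (A.1) for $i=1,\dots,m$ in turn, each time placing all the other factors in $c(f)$. With the linear map $\mu=(\mu_1,\dots,\mu_m):\mathcal H_K\to\mathbb R^{2m}$, this bounds (A.1) by
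$$(2\pi)^{-m}\int_{\mathbb R^{2m}}\exp\Big(-\frac12\inf_f\big\{|w-\mu f|^2+a\|f\|_K^2\big\}\Big)\,dw .$$
Let $Q=I+\mu\mu^*/a=I+\nu\mathbf K_A$. The infimum is attained at $f=\mu^*Q^{-1}w/a$ and equals $w^\top Q^{-1}w$. The last display therefore equals $(\det Q)^{1/2}=e^{\Lambda_\nu(A)/2}$. ■

**Proof of Lemma 4.** The Schur complement of $I+\nu\mathbf K_A$ in $I+\nu\mathbf K_{(A,A')}$ lies between $I$ and $I+\nu\mathbf K_{A'}$ in the positive semi-definite order. Taking determinants gives (3.3).

Let $n(\sigma)$ be the number of eigenvalues of $\mathbf K_{\mathbf D}/m$ that exceed $\sigma>0$. The map $f\mapsto m^{-1/2}(f(x_i))_{i\le m}$ sends the unit ball of $\mathcal H_K$ onto an ellipsoid whose squared semi-axes are the eigenvalues of $\mathbf K_{\mathbf D}/m$. This ellipsoid contains an $n(\sigma)$-dimensional ball of radius $\sqrt\sigma$. Comparing volumes in that subspace gives $2^{n(\sigma)}\le\mathcal N_{\mathbf D}(\sqrt\sigma/2)$. By Assumption 4, $\mathbb E\,n(\sigma)\lesssim\sigma^{-\zeta/2}$. As $0<\zeta<2$,
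$$\mathbb E\Lambda_\nu(\mathbf D)=\int_0^\infty\mathbb E\,n\Big(\frac w{m\nu}\Big)\frac{dw}{1+w}\lesssim(m\nu)^{\zeta/2}\int_0^\infty\frac{w^{-\zeta/2}}{1+w}\,dw\lesssim(m\nu)^{\zeta/2}.$$

For a single point, $\Lambda_\nu(x)\le\log(1+\nu\kappa^2)\lesssim\nu^{\zeta/2}$. So some positive $\Gamma\lesssim(m\nu)^{\zeta/2}$ bounds both $\mathbb E\Lambda_\nu(\mathbf D)$ and $\sup_x\Lambda_\nu(x)$.

Read $x_1,\dots,x_m$ in order and cut them into consecutive blocks, closing a block as soon as its value of $\Lambda_\nu$ exceeds $3\Gamma$. By (3.3), every block, closed or not, has value at most $4\Gamma$. When a block starts, the unread points are i.i.d. given the past, and there are at most $m$ of them. By the monotonicity in (3.3) and Markov's inequality, the conditional probability that this block closes is at most
$$\mathrm{Prob}\{\Lambda_\nu(\mathbf D)>3\Gamma\}\le\tfrac13 .$$
Thus, with probability at least $1-3^{-k}$, fewer than $k$ blocks close. In that case there are at most $k$ blocks, and (3.3) gives $\Lambda_\nu(\mathbf D)\le4k\Gamma$. Take $k=\lceil\log(1/\delta)\rceil\le\log(e/\delta)$. ■
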